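# The Price of an Adversary in Polymatroid Semi-Bandits Is $L^{1/6}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many bandit problems with linear payoffs, an adversary can force no more regret than the worst i.i.d. environment, up to logarithmic factors. We show that polymatroid semi-bandits are an exception, and we determine how large the gap can be. At every horizon $n \ge L^3$, the largest ratio of adversarial to stochastic minimax regret over polymatroids on $L$ items is $L^{1/6}$, up to powers of $\log L$. The extremal example is a weighted coverage function, whose regret is $\tilde O(L^{1/3}\sqrt n)$ for i.i.d. weights and $\Omega(\sqrt{Ln})$ against an oblivious adversary. The matching upper bound holds for every polymatroid. On matroids, the ratio is polylogarithmic.

## 1. Introduction

Polymatroid semi-bandits (Kveton et al., 2014) model repeated decisions that would be made greedily if the weights of the items were known. Examples include building a spanning tree and recommending items that cover many topics. In each episode, the agent orders $L$ items, and each item contributes its marginal gain under a known submodular function. The agent earns the weighted sum of the contributions and sees the weight of every item that contributed.

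Kveton et al. (2014) proved an $O(\sqrt{KLn\log n})$ regret bound for i.i.d. weights, where $K$ is the rank. They showed that the bound is nearly tight on partition matroids, and asked whether their ideas extend to adversarial weights. On polymatroids that are not matroids, the bound can be far from optimal. The reason lies in the feedback model: an item with a tiny contribution costs almost nothing, yet its weight is observed in full. We ask how much of this improvement survives against an adversary.

We prove three results. First, we construct a polymatroid on which much of it is lost. Up to logarithmic factors, the bound of Kveton et al. is $L^{2/3}\sqrt n$ on this polymatroid, the stochastic minimax regret is $L^{1/3}\sqrt n$, and the adversarial minimax regret is $L^{1/2}\sqrt n$. The stochastic guarantee allows arbitrary correlations between items.

Second, we prove that no polymatroid has a larger gap, up to logarithmic factors. The proof extracts exploration distributions from an arbitrary stochastic agent and uses them against the adversary. The exponent $1/6$ comes from a Tsallis potential of order $2/3$.

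Third, we show that a polynomial gap requires contributions of very different sizes. In particular, it cannot occur on a matroid.

Throughout, $1_S$ is the indicator vector of a set $S$, $x(S)=\sum_{e\in S}x(e)$, and $a_+=\max\{a,0\}$. Adding and removing an item are written $S+e$ and $S-e$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2. Polymatroids

A *polymatroid* is a pair $M=(E,f)$, where $E=\{1,\dots,L\}$ and $f:2^E\to\mathbb R_+$ is monotone and submodular with $f(\emptyset)=0$. Its *rank* is $K=f(E)$. We first recall the facts that we need and then define our example.

### 2.1 Optimization on Polymatroids

An ordering $e_1,\dots,e_L$ of $E$ defines a vector $x$ of *contributions*,
$$x(e_i)=f(\{e_1,\dots,e_i\})-f(\{e_1,\dots,e_{i-1}\}).$$
We call these vectors *bases* and denote their set by $\Theta$. Every basis satisfies $x(E)=K$ and $x(S)\le f(S)$ for all $S$. For weights $w\ge0$, ordering the items by decreasing weight is optimal (Edmonds, 1970). So, with $S_u=\{e:w(e)>u\}$,
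$$h(w):=\max_{x\in\Theta}\langle w,x\rangle=\int_0^\infty f(S_u)\,du .$$
The *gap* of a basis is therefore
$$\Delta_w(x):=h(w)-\langle w,x\rangle=\int_0^\infty [f(S_u)-x(S_u)]\,du. \tag{1}$$
The function $h$ is convex and monotone. By the integral formula, it is also submodular: $h(w\vee w')+h(w\wedge w')\le h(w)+h(w')$.

The *diameter* of $M$ is $D=\max_{x,y\in\Theta}\|x-y\|_1$. We always assume that $D>0$. If $w\in[0,1]^L$, all gaps are at most $D$.

### 2.2 Polymatroids with Locks

Fix integers $m\ge1$ and $A\ge8$, let $L=mA$, and fix $N\ge L^3$. Split $E$ into *blocks* $B_1,\dots,B_m$ of $A$ items each. For each $i$, we declare that certain tuples in $B_1\times\dots\times B_{i-1}$ *lock* block $i$. For $i=1$, the only tuple is the empty one. By Lemma 8 in the Appendix, the locking tuples can be chosen so that:

- **(L1)** At least a quarter of all tuples lock block $i$.
- **(L2)** In any product set $C_1\times\dots\times C_{i-1}$ with at least $8L$ tuples, at least a quarter of the tuples do not lock block $i$.

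A set $Q\subseteq E$ is *closed* if the following holds for every $i$: when $Q$ contains two items of $B_i$ and all items of some tuple that locks block $i$, then $B_i\subseteq Q$. Let $a_k=1-k/(2m)$ and $\beta=N^{-2}$. We define $f=f_0+\beta f_1$, where
$$\begin{aligned}
f_0(S)&=a_1+\dots+a_k\quad\text{if $S$ meets exactly $k$ blocks},\\
f_1(S)&=\text{the fraction of closed sets that do not contain }S.
\end{aligned}$$
Both are weighted coverage functions. In $f_0$, each block is a topic of weight $1/2$, each pair of blocks is a topic of weight $1/(2m)$, and an item covers the topics that involve its block. In $f_1$, each closed set is a topic covered by the items outside it. Hence $M_{\rm lock}=(E,f)$ is a polymatroid. It satisfies $f(\{e\})\le1$ and $m/2\le K\le m$.

Each ordering gives a basis $x=x^0+\beta x^1$, where $x^0$ and $x^1$ are its bases under $f_0$ and $f_1$. Call the first item of each block its *leader*. Then $x^0$ assigns $a_k$ to the $k$-th leader and zero to all other items. The entries of $x^1$ sum to at most $1$, and $x^1(e)>0$ exactly when some closed set contains all predecessors of $e$ but not $e$.

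**Lemma 1.** *Let $o_k\in B_k$ for $k=1,\dots,m$.*

*(a) If $(o_1,\dots,o_{i-1})$ locks block $i$ and these items precede all of $B_i$, then at most two items of $B_i$ have non-zero contributions.*

*(b) Let the ordering list $o_1,\dots,o_m$ first, in any order, and then $B_m-o_m,\dots,B_1-o_1$. If $(o_1,\dots,o_{i-1})$ does not lock block $i$, then all items of $B_i$ have non-zero contributions.*

**Proof.** For (a), take any item of $B_i$ after the first two. It is not a leader, and every closed set that contains its predecessors contains $B_i$.

For (b), the leader contributes through $x^0$. For $e\in B_i-o_i$, let
$$Q=\{o_1,\dots,o_{i-1}\}\cup(B_i-e)\cup B_{i+1}\cup\dots\cup B_m .$$
This set has one item in each block before $i$, contains no tuple that locks block $i$, and contains all later blocks. So it is closed. It also contains the predecessors of $e$ but not $e$. ∎

## 3. Polymatroid Bandits

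### 3.1 Model

We use the protocol of Kveton et al. (2014). The agent knows $M$ and $n$, and may randomize. In episode $t$ it chooses $x_t\in\Theta$, earns $\langle w_t,x_t\rangle$, and observes $w_t(e)$ for all $e$ with $x_t(e)>0$. The weights $w_t$ lie in $[0,1]^L$. The *stochastic* and *adversarial minimax regrets* are
$$\begin{aligned}
R_{\rm sto}(M,n)&=\inf_{\rm agent}\ \sup_{P}\ \max_{x\in\Theta}\ \mathbb E\sum_{t=1}^n\langle w_t,x-x_t\rangle,\\
R_{\rm adv}(M,n)&=\inf_{\rm agent}\ \sup_{w_1,\dots,w_n}\ \max_{x\in\Theta}\ \mathbb E\sum_{t=1}^n\langle w_t,x-x_t\rangle .
\end{aligned}$$
In the first line, the weights are drawn i.i.d. from an arbitrary distribution $P$ on $[0,1]^L$. In the second, the sequence is fixed in advance. Clearly $R_{\rm sto}\le R_{\rm adv}$. Our main result determines how loose this inequality can be.

**Theorem 2 (price of an adversary).** *For all $L\ge27$ and $n\ge L^3$,*
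$$\Omega\!\left(\frac{L^{1/6}}{\log^{3/2}L}\right)\ \le\ \sup_M\frac{R_{\rm adv}(M,n)}{R_{\rm sto}(M,n)}\ \le\ O\!\left(L^{1/6}\log^{7/2}L\right),$$
*where the supremum is over polymatroids on $L$ items.*

### 3.2 Algorithm

The following algorithm learns on $M_{\rm lock}$ when the weights are i.i.d. It keeps a set of candidates $C_i$ and a score $\hat\mu_i$ for each block.

> **Algorithm 1: Elimination with random leaders.**
>
> Set $C_i=B_i$ and $\hat\mu_i=0$ for all $i$. Run phases $k=0,1,\dots$ until episode $n$.
>
> 1. Set $q_i=1/4$ if $|C_i|=1$ or $\prod_{j<i}|C_j|\ge8L$, and $q_i=1/A$ otherwise. Set $\ell_k=\log(4An/2^k)$ and $c_{i,k}=\sqrt{2\ell_k/(q_i2^k)}$.
> 2. In each of the next $2^k$ episodes, draw $o_i\in C_i$ uniformly and independently. Play the ordering that lists the $o_i$ by decreasing $\hat\mu_i$, followed by $B_m-o_m,\dots,B_1-o_1$.
> 3. Let $\hat w(e)$ be the average observed weight of $e$ in this phase, or $0$ if $e$ was not observed. Set $\hat\mu_i=\max_{e\in C_i}\hat w(e)$, and remove from $C_i$ all items with $\hat w(e)<\hat\mu_i-2c_{i,k}$.

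The first $O(\log L)$ undecided blocks act as a source of randomness. By (L2), their random leaders unlock each later block with constant probability. An adversary can defeat this by presenting the blocks one at a time, so that all blocks before the current one are already decided.

## 4. Analysis

We begin by showing that a good stochastic agent yields good exploration distributions (Section 4.1). We then use these distributions against an adversary (Section 4.2). Next we analyze $M_{\rm lock}$ (Section 4.3). Last, we combine and discuss the bounds (Section 4.4).

In Sections 4.1 and 4.2, $M$ is arbitrary and $n\ge L^2$. Items with $f(\{e\})=0$ never contribute, so we delete them. We set
$$R=64R_{\rm sto}(M,n),\qquad \rho=R/n,\qquad J=\lceil3\log_2L\rceil,\qquad r_0=84J^2\rho .$$
By Lemma 9 in the Appendix, $D\sqrt n\le R$. We fix an agent $\mathcal A$ whose regret is at most $R$ under every distribution $P$.

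### 4.1 Exploration Designs

A *design* is a distribution $\pi$ on $\Theta$. Its *observation probabilities* are $q(e)=\pi\{x:x(e)>0\}$. The next lemma finds a cheap design that explores all near-optimal bases well.

**Lemma 3.** *There is a number $\Gamma\ge D$, with $\Gamma=O(J^{9/2}R/\sqrt n)$, for which the following holds. For any $v\in[0,1]^L$ and $r\ge r_0$, some design $\pi$ has $q(e)>0$ for all $e$, has $\mathbb E_\pi\Delta_v\le r$, and satisfies*
$$\sum_{e:\,z(e)=0}\frac{x(e)}{\sqrt{q(e)}}\le\Gamma\qquad\text{for all }x,z\in\Theta\text{ with }\Delta_v(x)\le r .$$

**Proof.** Let $w=\frac14 1_E+\frac{r_0}{4r}v\in[\frac14,\frac12]^L$. All bases have the same sum, so $\Delta_w=\frac{r_0}{4r}\Delta_v$. It suffices to prove the claim with $w$ in place of $v$ and $21J^2\rho$ in place of $r$. For $u\ge0$, let
$$g(u)=h(w+u)-h(w)=\max_{x\in\Theta}\,[\langle u,x\rangle-\Delta_w(x)]. \tag{2}$$
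This function is monotone, convex and submodular, with $g(0)=0$. We use the parameters
$$\delta=\frac1{20J},\quad \eta=\frac{\delta}{5\sqrt J},\quad \bar q=\frac{\delta^2}{2J},\quad p_j=\delta^22^{-j},\quad s_j=1+\frac jJ\qquad(0\le j\le J).$$

*Step 1: the design.* Let $\kappa_e\le D$ be the smallest gap $\Delta_w$ of a basis that observes $e$. The design $\pi_*$ picks $e$ uniformly and plays that basis with probability $\min\{1,\rho/\kappa_e\}$. Otherwise it plays an optimal basis. Its expected gap is at most $\rho$.

Given $\varepsilon\in[0,\eta]^L$ and $0\le j<J$, *experiment $j$* is the following. Draw a set $S$ that contains each item independently with probability $p_j$, and let $\xi=s_j\varepsilon1_S$, where the product is entrywise. Run $\mathcal A$ on independent Bernoulli weights with means $w+\xi$. Let $X$ be the basis played in a uniformly random episode, and let $\pi_j$ be its law. Then
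$$\mathbb E\,\Delta_{w+\xi}(X)\le\rho. \tag{3}$$

Let $\pi=\frac12\pi_*+\frac1{2J}\sum_{j<J}\pi_j$. Since $\rho\ge D/\sqrt n$ and $n\ge L^2$, its observation probabilities satisfy
$$2q(e)\ge\frac{\min\{1,\rho/\kappa_e\}}L\ge\frac1n. \tag{4}$$
They are also polynomials in $\varepsilon$. So the right-hand side of
$$\varepsilon(e)=\frac{\eta}{\sqrt{2n}}\left(q(e)^{-1/2}-\bar q^{\,-1/2}\right)_+ \tag{5}$$
is a continuous map from $[0,\eta]^L$ to itself. By Brouwer's theorem it has a fixed point $\varepsilon$, which we use from now on.

If $\varepsilon(e)>0$, then $q(e)<\bar q$ and $2nq(e)\varepsilon(e)^2\le\eta^2$. So in every experiment, such an item satisfies
$$\mathbb P(X(e)>0)\le p_0,\qquad \mathbb E[\text{number of observations of }e]\le J\eta^2/\varepsilon(e)^2. \tag{6}$$

*Step 2: the agent detects few perturbed items.* Consider experiment $j$. Let $H$ be the history of $\mathcal A$, and let
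$$T=\{e:\mathbb P(e\in S\mid H)>\delta\}.$$
If $\varepsilon(e)=0$, then $H$ is independent of the event $e\in S$, so $e\notin T$.

Let $\varepsilon(e)>0$. By Markov's inequality, $\mathbb P(e\in T)\le p_j/\delta\le\delta$, so $\mathbb P(e\in T\mid e\notin S)\le2\delta$. Now compare the law of $(S-e,H)$ given $e\notin S$ with its law given $e\in S$. By the chain rule, (6), and $\mathrm{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)}$, their KL divergence is at most
$$\frac{2J\eta^2}{\varepsilon(e)^2}\cdot\frac{16}3\,(2\varepsilon(e))^2\le2\delta^2 .$$
Pinsker's inequality gives $\mathbb P(e\in T\mid e\in S)\le3\delta$. Therefore, for all items,
$$\mathbb P(e\in S\cap T)\le6\delta p_{j+1}. \tag{7}$$

*Step 3: the perturbations are worth little.* For $0\le j\le J$, let $G_j(W)=g(s_j\varepsilon1_W)$. These set functions are monotone and submodular, and $G_j\le G_{j+1}$. Let $F_j$ be the mean of $G_j$ on a set that contains each item independently with probability $p_j$. Let $F=\max_jF_j$.

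In experiment $j$, let $V=\{e\notin T:X(e)>0,\ \varepsilon(e)>0\}$. Given $H$, the basis $X$ is independent of $S$. Also, $\mathbb E[\xi(e)\mid H]\le2\delta\varepsilon(e)$ for $e\notin T$. Hence
$$\begin{aligned}
\mathbb E\langle w+\xi,X\rangle-h(w)&\le\mathbb E\,g(s_j\varepsilon1_{S\cap T}+2\delta\varepsilon1_V)\\
&\le\mathbb E\,G_{j+1}(S\cap T)+2\delta\,\mathbb E\,G_0(V)\\
&\le(1+6\delta)F_{j+1}+4\delta F_0 .
\end{aligned}$$
The second line uses submodularity on the disjoint sets $S\cap T$ and $V$, followed by monotonicity and convexity. The third applies Lemma 10 in the Appendix with (7) and (6).

By (3), the left-hand side is at least $F_j-\rho$. So
$$F_j\le F_{j+1}+\rho+10\delta F\qquad(0\le j<J). \tag{8}$$

Next we bound $F_J$. Suppose that $G_J(\{e\})>0$. Then $\varepsilon(e)>0$, so $q(e)<1$ and some basis vanishes at $e$. Thus $x(e)\le D$ for every basis $x$. By (2), both $G_J(\{e\})$ and $\kappa_e$ are at most $2\varepsilon(e)D$. Then (4) gives
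$$\min\{n\varepsilon(e)^2,\ \sqrt n\,\varepsilon(e)/2\}\le L\cdot2nq(e)\varepsilon(e)^2\le L/2 .$$
So $\varepsilon(e)\le L/\sqrt n$ and $G_J(\{e\})\le2L\rho$. By subadditivity, $F_J\le2p_JL^2\rho\le\rho$.

Summing (8) now gives $F\le(J+1)\rho+F/2$, and so $F\le3J\rho$.

*Step 4: the design is cheap.* In experiment $j$, let $Y=\langle\varepsilon1_S,X\rangle$. By the monotonicity of $h$ and by (2),
$$\Delta_w(X)\le\Delta_{w+\xi}(X)+s_jY,\qquad s_{j+1}Y\le G_{j+1}(S)+\Delta_w(X).$$
Adding these yields $Y/J\le G_{j+1}(S)+\Delta_{w+\xi}(X)$. Lemma 10 gives $\mathbb E\,G_{j+1}(S)\le3F$, so $\mathbb EY\le10J^2\rho$. The first inequality now gives $\mathbb E\,\Delta_w(X)\le21J^2\rho$. The same bound follows for the mixture $\pi$.

*Step 5: the design explores.* Lemma 10 gives $g(\varepsilon)=G_0(E)\le(1+1/p_0)F=O(J^3\rho)$. If $\Delta_w(x)\le21J^2\rho$, then $\langle\varepsilon,x\rangle=O(J^3\rho)$ by (2). Finally, (5) implies
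$$\sum_{e:\,z(e)=0}\frac{x(e)}{\sqrt{q(e)}}\le\frac{\sqrt{2n}}\eta\langle\varepsilon,x\rangle+\frac{\|x-z\|_1}{\sqrt{\bar q}}=O\!\left(\frac{J^{9/2}R}{\sqrt n}\right).\qquad∎$$

### 4.2 Upper Bounds

Our first bound applies to all polymatroids. The second is stronger when the contributions have similar sizes.

**Theorem 4 (general bound).** *For any polymatroid and any $n\ge L^2$,*
$$R_{\rm adv}=O(\log^{7/2}L)\left[R_{\rm sto}+L^{1/6}(D\sqrt n)^{1/3}R_{\rm sto}^{2/3}\right].$$
*In particular, $R_{\rm adv}=O(L^{1/6}\log^{7/2}L)\,R_{\rm sto}$.*

**Proof.** We may assume that the weights are binary, because the agent can round each observation randomly without changing its mean. The game is then finite. By the minimax theorem, it suffices to fix a joint distribution of $w_1,\dots,w_n$ and a comparator $X\in\Theta$, and to find an agent for which $\mathbb E\sum_t\langle w_t,X-x_t\rangle$ is small. A subscript $t$ on $\mathbb E$, $\mathbb P$ or $\mathrm{Cov}$ denotes conditioning on the history before episode $t$.

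First, we define the agent. In episode $t$, let $v=\mathbb E_tw_t$, let $z$ be an optimal basis for $v$, and let $r=r_0+\mathbb E_t\Delta_v(X)$. The *class* of $X$ is the smallest $k\in\{0,\dots,J\}$ with $\Delta_v(X)\le2^kr$, or $\infty$ if there is none. Let $\chi_k$ be the indicator of class $k$, and let $P_k=\mathbb E_t\chi_k$. By Markov's inequality, $P_\infty\le L^{-3}$.

For $k\le J$, let $\pi^k$ be the design of Lemma 3 for $(v,2^kr)$, with observation probabilities $q^k$. The agent plays:

- an independent posterior sample of $X$, with probability $1/4$;
- a sample from $\pi^k$, with probability $P_k/4$ for each $k\le J$;
- the basis $z$, with the remaining probability, which is at least $1/2$.

Let $q_t(e)>0$ be the probability that the agent observes $e$. In class $k\le J$ we have $2^kr\le r+2\Delta_v(X)$. It follows that $\mathbb E_t\Delta_v(x_t)\le\mathbb E_t\Delta_v(X)+r_0$. Since $x_t$ is conditionally independent of $w_t$,
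$$\mathbb E_t\langle w_t,X-x_t\rangle\le r_0+\sum_e\mathrm{Cov}_t(w_t(e),X(e)). \tag{9}$$
The terms $r_0$ sum to $O(J^2R)$. We bound the covariances by Lemma 11 in the Appendix, separately inside and outside $U_t=\{e:z(e)=0\}$.

Second, consider the items outside $U_t$, for which $q_t(e)\ge1/2$. Fix a basis $x^\circ$. Apply Lemma 11 with $\alpha=1-1/J$ to the $2L$ variables $(X(e)-x^\circ(e))_+$ and $(x^\circ(e)-X(e))_+$. They sum to at most $D$. So we can take $\Lambda=2D^{2-\alpha}$, and $\Phi\le(2L)^{1-\alpha}D^\alpha\le2D^\alpha$. These items add $O(D\sqrt{nJ})=O(\sqrt J R)$ to the regret.

Third, consider the items in $U_t$. Let
$$y_k(e)=\mathbb E_t[X(e)\chi_k],\qquad u_k(e)=\mathbb P_t(X(e)>0,\ \chi_k=1).$$
The posterior sample ensures that $q_t(e)\ge u_k(e)/4$. For $k\le J$ with $P_k>0$, we also have $q_t(e)\ge P_kq^k(e)/4$. A weighted geometric mean and Hölder's inequality give, respectively,
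$$q_t(e)\ge\tfrac14u_k(e)^{1/3}(P_kq^k(e))^{2/3},\qquad y_k(e)^{4/3}\le u_k(e)^{1/3}\,\mathbb E_t[X(e)^{4/3}\chi_k].$$
By Lemma 3 and $\|\cdot\|_{4/3}\le\|\cdot\|_1$,
$$\sum_{e\in U_t}\frac{y_k(e)^{4/3}}{q_t(e)}\le4P_k^{-2/3}\,\mathbb E_t\Bigg[\chi_k\sum_{e\in U_t}\bigg(\frac{X(e)}{\sqrt{q^k(e)}}\bigg)^{4/3}\Bigg]\le4P_k^{1/3}\Gamma^{4/3}.$$
For $k=\infty$, we use $y_\infty(e)\le Du_\infty(e)$ on $U_t$. The sum on the left is then at most $4LD^{4/3}P_\infty^{1/3}\le4\Gamma^{4/3}$. We combine the $J+2$ classes by Hölder's inequality:
$$\sum_{e\in U_t}\frac{(\mathbb E_tX(e))^{4/3}}{q_t(e)}\le4(J+2)^{1/3}\left[(J+1)^{2/3}+1\right]\Gamma^{4/3}=O(J\Gamma^{4/3}).$$

Finally, apply Lemma 11 with $\alpha=2/3$ to the variables $X(e)$. Since $a^{2/3}-b^{2/3}\le|a-b|^{2/3}$,
$$\Phi\le\sum_e\big(\mathbb E|X(e)-\mathbb EX(e)|\big)^{2/3}\le L^{1/3}D^{2/3}.$$
So the items in the sets $U_t$ add
$$O\Big(\sqrt{nJ\Gamma^{4/3}L^{1/3}D^{2/3}}\Big)=O\big(J^{7/2}L^{1/6}(D\sqrt n)^{1/3}R^{2/3}\big)$$
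to the regret. This proves the first claim. The second follows from $D\sqrt n\le R$. ∎

**Theorem 5 (comparable contributions).** *Suppose that all non-zero entries of all bases are within a factor $d$ of each other. Then for $n\ge L^2$,*
$$R_{\rm adv}=O(\sqrt d\,\log^{9/2}L)\,R_{\rm sto}.$$
*For matroids, this holds with $d=1$.*

**Proof.** Scale $f$ so that the non-zero entries lie in $[1,d]$. Take the design $\pi$ of Lemma 3 for $v=0$, and let $U$ be the zero set of any basis. Every basis has gap zero, so $\sum_{e\in U}y(e)/\sqrt{q(e)}\le\Gamma$ for all $y\in\mathrm{conv}(\Theta)$. The mean of $\pi$ is at least $q$ entrywise, and hence $\sum_{e\in U}\sqrt{q(e)}\le\Gamma$. By the Cauchy–Schwarz inequality,
$$\sum_{e\in U}\sqrt{y(e)}\le\Gamma\qquad\text{for all }y\in\mathrm{conv}(\Theta). \tag{10}$$

We now repeat the proof of Theorem 4, but use $\alpha=1/2$ on $U_t$. Since $q_t(e)\ge\mathbb E_tX(e)/(4d)$, inequality (10) allows $\Lambda=4d\Gamma$.

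It remains to bound $\Phi$. The items with $x^\circ(e)=0$ add at most $\Gamma$, by (10). Each other item adds at most $2\,\mathbb E|X(e)-x^\circ(e)|$, because $|\sqrt a-\sqrt b|\le|a-b|$ for $b\ge1$. So $\Phi\le\Gamma+2D\le3\Gamma$, and the regret is $O(J^2R+\Gamma\sqrt{dn})$. ∎

### 4.3 Lower Bounds

To bound the ratio from below, we show that $M_{\rm lock}$ is hard against an adversary and easy under every distribution.

**Proposition 6.** *If $L^3\le n\le N$, then $R_{\rm adv}(M_{\rm lock},n)\ge\sqrt{Ln}/500$.*

**Proof.** Let $\tau=\lfloor n/m\rfloor\ge m^2A^3$ and $\gamma=\frac1{10}\sqrt{A/\tau}\le\frac14$. Draw $o_i\in B_i$ uniformly and independently. Divide time into $m$ epochs of $\tau$ episodes, with zero weights in any leftover episodes. In epoch $i$:

- the items $o_1,\dots,o_{i-1}$ have weight $1$;
- the items of $B_i$ have independent Bernoulli weights, with mean $\frac12+\gamma$ for $o_i$ and $\frac12$ for the rest;
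- all other items have weight $0$.

This sequence is drawn in advance. The comparator is an ordering that starts with $o_1,\dots,o_m$. We identify each basis of the agent with one ordering that generates it. The terms $\beta x^1$ change the total regret by at most $n\beta\le1/n$, so we count only the payoffs of $x^0$. For these payoffs, the comparator is optimal in expectation in every episode.

First, we bound the gap in one episode of epoch $i$, using (1) for $f_0$. Call the episode *wild* if an item of $B_i$ precedes one of $o_1,\dots,o_{i-1}$. In a wild episode, these items do not receive all of $a_1,\dots,a_{i-1}$. So the integrand in (1) is at least $1/(2m)$ for $u\in(\frac34,1)$, and the gap is at least $1/(8m)$. If $o_i$ is not a leader, the integrand is at least $a_i\ge\frac12$ for $u\in(\frac12,\frac12+\gamma)$, and the gap is at least $\gamma/2$.

Second, we bound the regret in one epoch. Condition on $o_1,\dots,o_{i-1}$ and on the earlier history, which leaves $o_i$ uniform. Suppose that this tuple locks block $i$. Let $\mathbb P_o$ be the law of the epoch when $o_i=o$, and let $\mathbb P_\emptyset$ be its law when all means in $B_i$ are $\frac12$. Let $\mathcal E_o$ be the event that at most $\tau/A$ episodes are wild and $o$ is a leader in at least $\tau/2$ episodes. At most two of these events occur together.

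Stop the epoch just before the feedback of any episode that raises the number of wild episodes above $\tau/A$. The stopped history determines every $\mathcal E_o$. By Lemma 1(a), it contains at most $2\tau+A(\tau/A)=3\tau$ observations of $B_i$. Since $\mathrm{kl}(\frac12,\frac12+\gamma)\le4\gamma^2$, the chain rule and the inequalities of Pinsker and Jensen give
$$\frac1A\sum_o\mathbb P_o(\mathcal E_o)\le\frac1A\sum_o\mathbb P_\emptyset(\mathcal E_o)+\sqrt{\frac{6\gamma^2\tau}A}\le\frac2A+\frac{\sqrt6}{10}\le\frac12 .$$
When $\mathcal E_{o_i}$ fails, the gaps in the epoch sum to at least
$$\min\left\{\frac{\tau}{8mA},\ \frac{\gamma\tau}4\right\}=\frac{\sqrt{A\tau}}{40}.$$

Finally, each block is locked with probability at least $1/4$, by (L1). Since $\tau\ge n/(2m)$, the expected regret is at least $m\sqrt{A\tau}/320-1/n\ge\sqrt{Ln}/500$. ∎

**Proposition 7.** *If $n\le N$, then under any distribution $P$ the regret of Algorithm 1 on $M_{\rm lock}$ is*
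$$O\big((m+\sqrt A\log L)\sqrt{n\log L}\big).$$

**Proof.** Let $\bar w$ be the mean of $P$. Consider a completed phase $k$ and condition on the earlier history.

First, we bound the estimation errors. In each episode, every $e\in C_i$ is observed with probability at least $q_i$. If $\prod_{j<i}|C_j|\ge8L$, this follows from (L2) and Lemma 1(b). Otherwise it holds because $e$ is a leader with probability $1/|C_i|$.

The number $T_e$ of observations of $e$ is binomial, and the orderings are independent of the weights in the phase. So Hoeffding's inequality gives, for $0\le u\le1$,
$$\mathbb P(|\hat w(e)-\bar w(e)|>u)\le2\,\mathbb E\exp(-2T_eu^2)\le2\exp(-q_i2^ku^2/2).$$
Let $Z_{i,k}=\max_{e\in C_i}|\hat w(e)-\bar w(e)|\le1$ and $Z'_{i,k}=Z_{i,k}\mathbf 1\{Z_{i,k}>c_{i,k}\}$. A union bound and integration of the tail yield
$$\mathbb EZ'_{i,k}\le4A\exp(-\ell_k)\,c_{i,k}=c_{i,k}2^k/n. \tag{11}$$

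Second, we bound the regret in phase $k+1$. Let $\mu_{i,k}$ be the largest mean in $C_i$ at the start of phase $k$. The best candidate survives if $Z_{i,k}\le c_{i,k}$, and the empirically best candidate always survives. Hence $\mu_{i,k}-\mu_{i,k+1}\le2Z'_{i,k}$. Moreover, $\hat\mu_i\ge\mu_{i,k}-Z_{i,k}$, and every survivor has mean at least $\hat\mu_i-2c_{i,k}-Z_{i,k}$.

The optimal payoff under $f_0$ is $\max_\sigma\sum_ia_{\sigma(i)}\mu_{i,0}$, where $\sigma$ ranges over permutations. The algorithm chooses $\sigma$ to maximize $\sum_ia_{\sigma(i)}\hat\mu_i$. Since all $a_i\le1$, each episode of phase $k+1$ has gap at most
$$\beta+\sum_i(\mu_{i,0}-\mu_{i,k}+2c_{i,k}+2Z_{i,k})\le\beta+\sum_i\Big(4c_{i,k}+2\sum_{j\le k}Z'_{i,j}\Big).$$
By (11), the total regret is at most $m+1+10\sum_k2^k\,\mathbb E\sum_ic_{i,k}$.

Finally, we count the blocks with $q_i=1/A$. Each has at least two candidates, so the $j$-th such block satisfies $2^{j-1}<8L$. There are thus $O(\log L)$ of them, and
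$$\sum_ic_{i,k}=O\big((m+\sqrt A\log L)\sqrt{\ell_k/2^k}\big).$$
The claim follows from $\sum_{k:\,2^k\le n}\sqrt{2^k\ell_k}=O(\sqrt{n\log A})$. ∎

### 4.4 Discussion of Theoretical Results

**Proof of Theorem 2.** The upper bound is Theorem 4. For the lower bound, take $M_{\rm lock}$ with $m=\lfloor L^{1/3}\rfloor$, $A=m^2$ and $N=n$, and add $L-m^3$ items that never contribute. Propositions 6 and 7 give $R_{\rm adv}=\Omega(m^{3/2}\sqrt n)$ and $R_{\rm sto}=O(m\sqrt n\log^{3/2}L)$. ∎

For $A=m^2$, both $K$ and $D$ are of order $L^{1/3}$. So Lemma 9 matches Proposition 7, and Theorem 4 matches Proposition 6. Up to logarithmic factors, the rates on $M_{\rm lock}$ for $L^3\le n\le N$ are as follows.

| Quantity | Rate |
|---|---|
| Gap-free bound of Kveton et al. (2014) | $L^{2/3}\sqrt n$ |
| Adversarial minimax regret | $L^{1/2}\sqrt n$ |
| Stochastic minimax regret | $L^{1/3}\sqrt n$ |

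The finer inequality in Theorem 4 is tight for every $A\ge m^2$. In that range $D\le2m$ and $R_{\rm sto}=\tilde O(\sqrt{An})$, so the inequality gives $R_{\rm adv}=\tilde O(\sqrt{Ln})$. Theorem 5 shows that some disparity of scales, such as that between $f_0$ and $\beta f_1$, is unavoidable.

## 5. Related Work

The model is due to Kveton et al. (2014), and Valko (2026) repeats their question about adversarial weights. For binary actions with $K$ ones, the regret on the worst action set is $\tilde\Theta(\sqrt{KLn})$ in both the adversarial setting (Audibert et al., 2014) and the stochastic setting (Kveton et al., 2015). Zimmert et al. (2019) and Chen and Honda (2026) designed semi-bandit algorithms that work in both settings at once. These results concern binary actions, where every observed item is paid for in full.

Small contributions act as side observations. For a fixed and known feedback graph, the stochastic and adversarial rates agree up to logarithmic factors at long horizons (Alon et al., 2015). Wen (2025) showed the same when any $K$ items may be chosen. Cohen et al. (2016) separated the two settings using graphs that change over time and are hidden from the agent. In our example, the feedback structure is fixed and known.

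The closest general comparison is by Foster et al. (2022). They relate adversarial regret to the decision-estimation coefficient of the convex hull of the model class. Our class, all distributions on $[0,1]^L$, is already convex, so our gap is not caused by convexification. Their upper bound also involves the logarithm of the number of actions, which can be of order $L\log L$ here.

Several of our tools are borrowed. Combining the minimax theorem with the information ratio of Russo and Van Roy (2016) is due to Bubeck et al. (2015). Lemma 11 adapts the Tsallis-potential form of this method (Lattimore and Szepesvári, 2019). Algorithm 1 uses phased elimination in the style of Auer and Ortner (2010), and each epoch of Proposition 6 follows the argument of Auer et al. (2002). Our locks are random extractors for independent sources (Chor and Goldreich, 1988), and representing a closure system by a submodular function goes back to Dilworth. Lemma 10 is a standard estimate related to the correlation gap (Calinescu et al., 2007).

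## 6. Conclusions

On a fixed polymatroid, an oblivious adversary can force $L^{1/6}$ times more regret than any distribution. Up to powers of $\log L$, it cannot force more. The gap arises because contributions of very different sizes yield the same observation.

Two questions remain open. Our example works for all horizons between $L^3$ and any given $N$, but $\beta$ depends on $N$. We do not know whether a polynomial gap can persist on a single polymatroid as $n\to\infty$. Also, the agent in Theorem 4 comes from fixed-point and minimax arguments, and we do not know whether an efficient agent achieves the same bound.

## Appendix A. Technical Lemmas

**Lemma 8.** *Locking tuples that satisfy (L1) and (L2) exist.*

**Proof.** Fix $i$. If there are fewer than $8L$ tuples, let all of them lock block $i$. Otherwise, let each tuple lock it independently with probability $1/2$. Take a product set with at least $8L$ tuples. By Hoeffding's inequality, its fraction of locking tuples falls outside $[\frac14,\frac34]$ with probability at most $2\exp(-L)$. There are at most $2^L$ product sets, and $2^{L+1}\exp(-L)<1$. ∎

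**Lemma 9.** *For any polymatroid and any $n\ge1$, $R_{\rm sto}\ge D\sqrt n/64$.*

**Proof.** All bases have the same sum. So for some set $S$, the smallest and largest values $a$ and $b$ of $x(S)$ over $\Theta$ satisfy $b-a\ge D/2$. Let $\gamma=1/(8\sqrt n)$. Under $P_\pm$, the items of $S$ share one Bernoulli weight with mean $\frac12\pm\gamma$, and all other weights equal $\frac12$.

The KL divergence between the two laws of the history is at most $4n\gamma^2/(\frac14-\gamma^2)\le\frac4{15}$. So their total variation distance is at most $\frac12$. Let $Z\in[a,b]$ be the time average of $x_t(S)$. The two regrets sum to
$$n\gamma\,(b-\mathbb E_+Z+\mathbb E_-Z-a)\ge n\gamma(b-a)/2\ge D\sqrt n/32.\qquad∎$$

**Lemma 10.** *Let $G$ be a monotone submodular set function with $G(\emptyset)=0$. Let $W$ contain each item independently with probability $p$. If a random set $T$ satisfies $\mathbb P(e\in T)\le\theta p$ for all $e$, then $\mathbb E\,G(T)\le(1+\theta)\,\mathbb E\,G(W)$.*

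**Proof.** Take $T$ and $W$ independent, and let $d_e=\mathbb E[G(W+e)-G(W)]$. Then
$$\mathbb E\,G(T)\le\mathbb E\,G(W\cup T)\le\mathbb E\,G(W)+\theta p\sum_ed_e .$$
With $W_e=W\cap\{1,\dots,e-1\}$, telescoping and submodularity give
$$\mathbb E\,G(W)=p\sum_e\mathbb E[G(W_e+e)-G(W_e)]\ge p\sum_ed_e.\qquad∎$$

**Lemma 11.** *Consider the Bayesian setting in the proof of Theorem 4, and let $0<\alpha<1$. Let $(Y_i)$ be finitely many non-negative functions of $X$, each attached to an item $e_i$. Let $\mathcal I_t$ be a set of indices determined before episode $t$. Suppose that*
$$\sum_{i\in\mathcal I_t}\frac{(\mathbb E_tY_i)^{2-\alpha}}{q_t(e_i)}\le\Lambda$$
*always holds, and let $\Phi=\sum_i\big[(\mathbb EY_i)^\alpha-\mathbb E[Y_i^\alpha]\big]$. Then*
$$\mathbb E\sum_{t=1}^n\sum_{i\in\mathcal I_t}|\mathrm{Cov}_t(w_t(e_i),Y_i)|\le\sqrt{\frac{2n\Lambda\Phi}{\alpha(1-\alpha)}}.$$

**Proof.** Fix $t$ and $i$. Let $y=\mathbb E_tY_i$, $y'=\mathbb E_{t+1}Y_i$, and $I_{t,i}=y^\alpha-\mathbb E_t[(y')^\alpha]\ge0$. If $y=0$, the covariance is zero, so let $y>0$.

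First, the function $\psi(u)=1+\alpha(u-1)-u^\alpha$ is non-negative on $[0,\infty)$. It satisfies $\psi(1)=\psi'(1)=0$, and $\psi''\ge\alpha(1-\alpha)$ on $(0,1]$. Hence
$$I_{t,i}=y^\alpha\,\mathbb E_t\psi(y'/y)\ge\frac{\alpha(1-\alpha)}{2y^{2-\alpha}}\,\mathbb E_t(y-y')_+^2 .$$

Second, let $\mathcal O$ be the event that $e_i$ is observed in episode $t$. Given the past, it is independent of $(w_t,X)$, and on this event $w_t(e_i)$ enters the history. Therefore
$$\mathbb E_t[y'-y\mid\mathcal O]=0,\qquad \mathbb E_t[w_t(e_i)(y'-y)\mid\mathcal O]=\mathrm{Cov}_t(w_t(e_i),Y_i).$$
Since $0\le w_t(e_i)\le1$, the covariance is at most $\mathbb E_t[(y-y')_+\mid\mathcal O]$ in absolute value. Jensen's inequality now gives
$$\mathrm{Cov}_t(w_t(e_i),Y_i)^2\le\frac{\mathbb E_t(y-y')_+^2}{q_t(e_i)}\le\frac2{\alpha(1-\alpha)}\cdot\frac{y^{2-\alpha}}{q_t(e_i)}\,I_{t,i}.$$

Finally, $\sum_{t,i}\mathbb EI_{t,i}\le\Phi$ by telescoping and Jensen's inequality. The Cauchy–Schwarz inequality completes the proof. ∎
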